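# Critical sample sizes for estimating a growing fold convolution in the additive noise model

Claude

*Autonomous unpublished manuscript*

**Abstract** – Let $Y=X+Z$, where the noise $Z$ is independent of $X$ and has a known, compactly supported density $g$. We ask how many observations of $Y$ are needed to estimate the law of a sum of $m$ independent copies of $X$ as $m\to\infty$. The estimate must be consistent in the Lévy distance, uniformly over all laws of $X$. A sample size $n$ with $n/m^2\to\infty$ always suffices, and we characterize the densities $g$ for which some $n=o(m^2)$ suffices. A unimodal $g$ has this property exactly when its Fisher information is infinite and all complex zeros of its Fourier transform are real. When $g$ is a beta density on $[-1,1]$ times a smooth positive function, we find the critical sample size exactly. It is $m^2$ if the transform has a nonreal zero. Otherwise $g$ behaves like $(1-y^2)^{\kappa-1}$ at both endpoints, and the critical size is $m^{\max\{1+\kappa/2,\;2-3/(\mu+1)\}}$, $m^2/\ln m$ or $m^2$ according as $\kappa<2$, $\kappa=2$ or $\kappa>2$. Here $\mu$ is the largest multiplicity of a zero. Uniform noise has critical size $m^{3/2}$.

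**Index Terms** – fold convolution, compactly supported noise density, real zeros, critical sample size

## 1 INTRODUCTION

We work with the additive noise model
$$Y=X+Z, \tag{1}$$
in which only $Y$ is observed. The variable $X$ has an unknown law $F$. The noise $Z$ is independent of $X$, with density $g$ and distribution function $G$. Unless stated otherwise, $g$ is known.

Recovering $F$ is the deconvolution problem; see Carroll–Hall [1] and Fan [2]. If $g$ is compactly supported, its Fourier transform $g^{\rm ft}$ often has real zeros, and these are usually an obstacle. Hall–Meister [3] showed that they can slow convergence. Belomestny–Goldenshluger [4] and Goldenshluger–Kim [5] gave tail conditions under which they do no harm.

In insurance, the object of interest is the law
$$F^{*m}=\underbrace{F*\dots*F}_{m\text{ times}} \tag{2}$$
of the total of $m$ claims. For fixed $m$, its density was estimated without noise by Frees [6]. Chesneau et al. [7] treated noise with nonvanishing $g^{\rm ft}$, and Phuong [8] treated compactly supported noise. The constants in [8] grow faster than exponentially in $m$, whereas real portfolios are large. Growing $m$ has been studied without noise by Lauer–Zähle [9], and it also underlies subsampling [10]. We know of no earlier treatment of growing $m$ in model (1).

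We put no restriction on $F$. It may have heavy tails, or describe claims that occur with probability of order $1/m$. For i.i.d. observations $Y_1,\dots,Y_n$, let
$$\mathcal R(n,m)=\inf_{\hat P}\ \sup_F\ \mathbb E\,d(\hat P,F^{*m}), \tag{3}$$
where $\hat P$ ranges over all estimators and $d$ is the Lévy distance. We call $N(m)$ a *critical sample size* if, for every sequence $n=n(m)$,
$$\mathcal R(n,m)\to0\iff n/N(m)\to\infty\qquad(m\to\infty).$$
Without noise the critical size is $m$. With noise we prove the following.

- For every compactly supported $g$, either $m^2$ is critical or some $n=o(m^2)$ suffices. Theorem 4 decides between the two cases.
- If $g$ is also unimodal, the second case holds exactly when the Fisher information is infinite and $g^{\rm ft}$ has only real zeros (Theorem 5). In this class, real zeros are therefore necessary for beating $m^2$.
- Theorem 8 gives the critical size for every member of the class $\mathcal G$ of densities
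$$g(y)=(1-y)^{\kappa-1}(1+y)^{\kappa'-1}p(y),\qquad -1<y<1, \tag{4}$$
where $\kappa,\kappa'>0$ and $p$ is positive and $C^\infty$ on $[-1,1]$.
- Suppose that $g$ is known only to be supported in $[-1,1]$, and that a sample of pure noise is available. Then uniform consistency holds exactly when both sample sizes are of larger order than $m^2$ (Theorem 10). The case of unknown noise was raised in [8], for a different loss.

| Noise density | Critical sample size |
|---|---|
| arcsine | $m^{5/4}$ |
| uniform | $m^{3/2}$ |
| semicircle | $m^{7/4}$ |
| Epanechnikov | $m^2/\ln m$ |
| any $g\in\mathcal G$ that is not even | $m^2$ |
| normal, Cauchy, Laplace, gamma | $m^2$ |

Several ingredients have precedents. For uniform noise, the zeros of $g^{\rm ft}$ are known to allow an estimator of $\mathbb EX$ with smaller asymptotic variance than the sample mean; see Groeneboom–Jongbloed [11, Example 4.1]. Inversion along lines on both sides of the real axis comes from [4]. Our choice of scale is in the spirit of Lepski [12]. Lemma 3 is a variant of the duality between scores and unbiased functions in semiparametric theory [13].

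Section 2 constructs the estimator, Section 3 contains the results and their proofs, and Section 4 concludes.

We identify a law with its distribution function. Thus $d(A,B)$ is the infimum of the $\varepsilon>0$ such that $A(x-\varepsilon)-\varepsilon\le B(x)\le A(x+\varepsilon)+\varepsilon$ for all $x$. We write $\phi^{\rm ft}(t)=\int e^{itx}\phi(x)\,dx$, and likewise for measures. The norm of $L^2(G)$ is $\|\cdot\|_G$. The Fisher information is $I(\phi)=\int\phi'^2/\phi$, taken to be infinite unless $\phi$ is absolutely continuous on $\mathbb R$. Further,
$$H^2(h_0,h_1)=\int(\sqrt{h_0}-\sqrt{h_1})^2,\qquad \ell_t(x)=\min\{t^2x^2,1\},\qquad \bar\xi(x)=\mathbb E\,\xi(x+Z).$$
We fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. We also fix an enumeration $\mathcal P_0$ of the finitely supported laws with rational atoms and weights. "DKW" refers to the consequence $\mathbb E\|A_k-A\|_\infty\le C/\sqrt k$ of the Dvoretzky–Kiefer–Wolfowitz inequality, where $A_k$ is the empirical distribution function of $k$ observations from $A$.

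## 2 METHODS

Let $g$ be compactly supported. A shift of the noise and a change of units alter $d$ by at most a constant factor. We may therefore assume that $\mathbb EZ=0$ and $|Z|\le1$. Fix $\eta\in(0,1)$ and put
$$\tau_0=\eta/\sqrt m,\qquad T=\eta^{-2}.$$

The estimator uses *filters* $\psi_t$, $\tau_0\le t\le T$. These are bounded complex functions, jointly measurable in $(t,y)$, such that for all $x$
$$|\bar\psi_t(x)-(e^{itx}-1)|\le b(t)\,\ell_t(x),\qquad \mathbb E|\psi_t(x+Z)|^2\le v(t)\{1+m\,\ell_t(x)\}. \tag{5}$$
A frequency may be *discarded*, in which case we set $\psi_t=0$ and $b(t)=\infty$.

The *basic filter* is $\psi_t^0(y)=e^{ity}/g^{\rm ft}(t)-1$, defined when $g^{\rm ft}(t)\neq0$. Since $|e^{it(x+Z)}-g^{\rm ft}(t)|\le|e^{itx}-1|+|e^{itZ}-g^{\rm ft}(t)|$, we have
$$\mathbb E|\psi_t^0(x+Z)|^2\le\frac{2t^2+8\ell_t(x)}{|g^{\rm ft}(t)|^2}. \tag{6}$$
So $\psi^0_t$ satisfies (5) with $b=0$ and $v(t)=16t^2/(\eta|g^{\rm ft}(t)|)^2$. If $\zeta$ is a real zero of $g^{\rm ft}$, then $\mathbb Ee^{i\zeta Y}=0$ for every $F$. Adding such exponentials to $\psi_t^0$ creates no bias, and we shall use them to reduce $v$.

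Take $2n+1$ observations $Y_0,Y_1',\dots,Y_n',Y_1,\dots,Y_n$, where $n\ge m$. With ${\rm cl}(y)=\max\{-3,\min\{y,3\}\}$, define
$$\hat a=Y_0+\frac1n\sum_{j=1}^n{\rm cl}(Y_j'-Y_0),\qquad \hat\phi(t)=e^{it\hat a}\Big\{1+\frac1n\sum_{j=1}^n\psi_t(Y_j-\hat a)\Big\}. \tag{7}$$
Form $\lfloor n/m\rfloor$ disjoint blocks of length $m$ from $Y_1,\dots,Y_n$, and let $B$ be the empirical distribution function of the block sums. For a law $P$, put
$$D(P,\tau)=\|B-(P*G)^{*m}\|_\infty+\int_{\tau_0}^{\tau}\min\{1,\,m|\hat\phi(t)-P^{\rm ft}(t)|\}\frac{dt}{t}. \tag{8}$$
Let $\hat\tau$ be the largest point of the grid $\{\min(2^j\tau_0,T):j\ge0\}$ at which some $P\in\mathcal P_0$ has $D(P,\hat\tau)<\eta$. Let $\hat F$ be the first such $P$. If no grid point qualifies, let $\hat F$ be the point mass at $0$. Our estimator of $F^{*m}$ is $\hat F^{*m}$.

## 3 RESULTS

We begin with a risk bound that holds for any choice of filters.

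**Proposition 1.** *In the setting of Section 2, there is an absolute constant $C$ such that*
$$\sup_F\mathbb E\,d(\hat F^{*m},F^{*m})\le C\eta+C\eta^{-9}\big(\sqrt{m/n}+\Gamma\big), \tag{9}$$
*where*
$$\Gamma=\int_{\tau_0}^T\min\big\{1,\ b(t)+m\sqrt{v(t)/n}\big\}\frac{dt}t .$$

*Proof.* Let $q(t)=\mathbb E\ell_t(X-X')$, where $X'$ is an independent copy of $X$. This function is nondecreasing, and $q(2t)\le4q(t)$. Esseen's concentration inequality [14, Ch. III] states that $F^{*m}$ gives mass at most $C(mq(t))^{-1/2}$ to every interval of length $1/t$.

Let $\tau_*$ be the first grid point with $mq(\tau_*)\ge\eta^{-4}$, and let $\tau_*=T$ if there is none. Then $mq(t)\le4\eta^{-4}$ for $\tau_0<t\le\tau_*$.

*Step 1: centering.* We show that, for $t\le T$ and $X$ independent of $\hat a$,
$$\mathbb E\ell_t(X-\hat a)\le CT^2\{q(t)+1/n\}. \tag{10}$$
Fix $a\in\mathbb R$ and write $Y_0=X_0+Z_0$. If $|X_0-a|>1$, then $|\hat a-a|\le5|X_0-a|$.

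If $|X_0-a|\le1$, then $|a+Z-Y_0|\le3$, and so $a=Y_0+\int{\rm cl}(a+z-Y_0)\,dG(z)$. Given $(X_0,Z_0)$, the variable $\hat a-a$ therefore has variance at most $9/n$, and its mean is bounded in modulus by $\mathbb E\min\{|X-a|,6\}$.

Since $t^2\ell_1\le T^2\ell_t$, the two cases give
$$\mathbb E\ell_t(\hat a-a)\le61T^2\,\mathbb E\ell_t(X-a)+9T^2/n .$$
Integrating over $a$ with respect to $F$ proves (10).

*Step 2: the true law fits up to $\tau_*$.* Let $L=\mathbb E[\ell_t(X-\hat a)\mid\hat a]$. Given $\hat a$, the estimator $\hat\phi(t)$ of $F^{\rm ft}(t)$ has bias at most $b(t)L$ and variance at most $v(t)(1+mL)/n$, by (5). For $\tau_0<t\le\tau_*$, (10) gives $m\mathbb EL\le C\eta^{-8}$. Hence
$$m\,\mathbb E|\hat\phi(t)-F^{\rm ft}(t)|\le C\eta^{-8}\{b(t)+m\sqrt{v(t)/n}\}.$$
By DKW and Markov's inequality, $\mathbb P\{D(F,\tau_*)\ge\eta\}$ is at most the second term of (9). It remains to show that $d(\hat F^{*m},F^{*m})\le C\eta$ whenever $D(F,\tau_*)<\eta$.

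*Step 3: the fitted law is close.* The map $P\mapsto D(P,\tau_*)$ is weakly continuous, because $G$ is continuous. Thus $\hat\tau\ge\tau_*$ and $D(\hat F,\tau_*)<\eta$. Put $\Delta=\hat F^{*m}-F^{*m}$. Then
$$\|\Delta*G^{*m}\|_\infty\le2\eta,\qquad \int_{\tau_0}^{\tau_*}|\hat F^{\rm ft}(t)^m-F^{\rm ft}(t)^m|\frac{dt}t\le4\eta .$$

Fix a random variable $V$ with $\mathbb E|V|<\infty$ whose characteristic function is supported in $[-1,1]$, and let $W$ be the law of $V/\tau_*$. Fix also an even Schwartz function $k$ with $0\le k^{\rm ft}\le1$ and $k^{\rm ft}=1$ on $[-1,1]$. Put $k_0(x)=\tau_0k(\tau_0x)$. A sum of $m$ noise variables has first absolute moment at most $\sqrt m$, so
$$\|\Delta*k_0\|_\infty\le2\eta\|k\|_1+\|k_0-k_0*G^{*m}\|_1\le2\eta\|k\|_1+\tau_0\sqrt m\,\|k'\|_1\le C\eta .$$
The function $\Delta*W-\Delta*W*k_0$ is the distribution function of a signed measure whose transform vanishes outside $\tau_0\le|t|\le\tau_*$. By Fourier inversion it is bounded by $4\eta/\pi$. Thus $\|\Delta*W\|_\infty\le C\eta$.

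Put $h=2/(\eta\tau_*)$. Since $\mathbb P(|V|/\tau_*>h/2)\le C\eta$, monotonicity of distribution functions gives
$$F^{*m}(x-h)-C\eta\le\hat F^{*m}(x)\le F^{*m}(x+h)+C\eta\qquad\text{for all }x .$$
If $\tau_*=T$, then $h=2\eta$. Otherwise, Esseen's inequality shows that $F^{*m}$ gives mass at most $C\eta$ to every interval of length $h$. In both cases $d(\hat F^{*m},F^{*m})\le C\eta$. ∎

We have $|g^{\rm ft}|\ge1/2$ on $[0,1]$. So, for $t_1\le1$, using the basic filter on $[\tau_0,t_1]$ contributes to $\Gamma$ at most
$$8mt_1/(\eta\sqrt n). \tag{11}$$

Our lower bounds rest on Le Cam's two-point inequality [15, Ch. 2]: for any laws $F_0,F_1$,
$$\mathcal R(n,m)\ge\tfrac14\,d(F_0^{*m},F_1^{*m})\,\{1-\tfrac12H^2(F_0*g,F_1*g)\}^{2n}. \tag{12}$$
Suppose that $d(F_0^{*m},F_1^{*m})$ stays away from zero while $H^2\le C/N(m)\to0$. Then (12) shows that $n/N(m)\to\infty$ is necessary for $\mathcal R(n,m)\to0$.

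For $\gamma\in\mathbb R$ and a finite *signed* measure $\theta$, put
$$\Psi(t)=i\gamma t+\int\Big(e^{itx}-1-\frac{itx}{1+x^2}\Big)\frac{1+x^2}{x^2}\,\theta(dx), \tag{13}$$
where the integrand equals $-t^2/2$ at $x=0$. If $\theta\ge0$, then $e^\Psi$ is a characteristic function, by the Lévy–Khintchine theorem. We call a nonzero real $w\in L^2(G)$ a *Lévy score* of $g$ if $(wg)^{\rm ft}=\Psi g^{\rm ft}$ for some $\Psi$ of the form (13). The existence of a Lévy score is unaffected by affine changes of $Z$.

**Proposition 2.** *If a density $g$, with arbitrary support, has a Lévy score, then $\mathcal R(n,m)\to0$ implies $n/m^2\to\infty$.*

*Proof.* Let $\Psi_0$ be (13) for the pair $(0,\theta^-)$, where $\theta^-$ is the negative part of $\theta$. For $0\le r\le1$, let $F_r$ be the law with characteristic function $\exp\{(\Psi_0+r\Psi)/m\}$. The laws $F_0^{*m}$ and $F_1^{*m}$ do not depend on $m$. They differ, because $\Psi$ is continuous, $\Psi(0)=0$ and $\Psi\not\equiv0$.

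Put $h_r=F_r*g$, $\tilde F=\int_0^1F_r\,dr$ and $h=\tilde F*g$. Comparing Fourier transforms gives
$$h_1-h=\frac1m\int_0^1r\,F_r*(wg)\,dr,\qquad h-h_0=\frac1m\int_0^1(1-r)\,F_r*(wg)\,dr .$$
By the Cauchy–Schwarz inequality, $(h_j-h)^2\le m^{-2}\,h\cdot\{\tilde F*(w^2g)\}$ for $j=0,1$. Hence $H(h_j,h)\le\|w\|_G/m$, and $H^2(h_0,h_1)\le4\|w\|_G^2/m^2$. Now apply (12). ∎

The next lemma shows that the absence of a Lévy score provides good filters.

**Lemma 3.** *Suppose that $g$ has no Lévy score. Let $u\in L^2(G)$ satisfy $\int u\,dG=0$, and let $\varepsilon>0$. Then there is $\xi\in C_c^\infty(\mathbb R)$ with $\|u-\xi\|_G<\varepsilon$ and $|\bar\xi|\le\varepsilon\ell_1$.*

*Proof.* We may assume that $u$ is real. Let $\mathcal V$ be the space of real $\xi\in C_c^\infty$ with $\bar\xi(0)=\bar\xi'(0)=0$. For $\xi\in\mathcal V$, the function $S\xi(x)=\bar\xi(x)(1+x^2)/x^2$ belongs to $C_0(\mathbb R)$. It suffices to show that $(u,0)$ lies in the closure of $\{(\xi,S\xi):\xi\in\mathcal V\}$ in $L^2(G)\times C_0(\mathbb R)$.

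Suppose not. By the Hahn–Banach theorem, there are $w\in L^2(G)$ and a finite signed measure $\theta$ such that $\int uw\,dG\ne0$ and $\int\xi w\,dG=\int S\xi\,d\theta$ for all $\xi\in\mathcal V$. The linear functional
$$\xi\mapsto\int\xi w\,dG-\int\Big\{\bar\xi(x)-\bar\xi(0)-\frac{x\bar\xi'(0)}{1+x^2}\Big\}\frac{1+x^2}{x^2}\,\theta(dx)$$
on $C_c^\infty$ then vanishes on $\mathcal V$. So it equals $c\,\bar\xi(0)+\gamma\,\bar\xi'(0)$ for some real $c,\gamma$.

Apply this identity to $\xi(y)=e^{ity}\chi(y/R)$ and let $R\to\infty$. These functions are bounded in $C^2$, so dominated convergence gives $((w-c)g)^{\rm ft}=\Psi g^{\rm ft}$. Moreover $w-c\ne0$, because $\int u(w-c)\,dG\ne0$. Thus $w-c$ is a Lévy score, a contradiction. ∎

**Theorem 4.** *Let $g$ be any compactly supported density. If $n/m^2\to\infty$, then $\mathcal R(n,m)\to0$. If $g$ has a Lévy score, then $m^2$ is critical. If it has none, then $\mathcal R(n,m)\to0$ for some sequence $n=o(m^2)$.*

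*Proof.* Since $g^{\rm ft}$ is entire, it has finitely many zeros in $[0,T]$, and we discard them. Use the basic filter at all other frequencies. If $n/m^2\to\infty$, then $\Gamma\to0$, by (11) on $[\tau_0,1]$ and by dominated convergence on $[1,T]$. Since $\eta$ is arbitrary, Proposition 1 gives the first claim. Proposition 2 then gives the second.

Now suppose that there is no Lévy score. Fix $\delta,\varepsilon>0$ and $t_1\in(0,1)$, and let $n=\lceil\delta m^2\rceil$. Keep the basic filter for $t<t_1$. For $t\ge t_1$, put $\psi_t=\psi_t^0-\xi_t$, where $\xi_t$ is given by Lemma 3 for $u=\psi_t^0$. To make the choice measurable, take the first suitable element of a countable $L^2(G)$-dense subset of $\{\xi\in C_c^\infty:|\bar\xi|\le\varepsilon\ell_1\}$.

The function $\psi_t$ is bounded and Lipschitz, does not depend on $m$, and has $\|\psi_t\|_G<\varepsilon$. Hence (5) holds with $b(t)=\varepsilon t_1^{-2}$ and $v(t)=2\varepsilon^2+C_t/m$, for some finite $C_t$. By (11) and dominated convergence,
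$$\limsup_{m\to\infty}\Gamma\le\frac{8t_1}{\eta\sqrt\delta}+\varepsilon\Big(t_1^{-2}+\frac2{\sqrt\delta}\Big)\ln\frac T{t_1}.$$
Let $\varepsilon\to0$, then $t_1\to0$, then $\eta\to0$. This gives $\mathcal R(2\lceil\delta m^2\rceil+1,m)\to0$ for every $\delta>0$. A diagonal argument completes the proof. ∎

The criterion can be read off from the zeros of $g^{\rm ft}$ under the condition
$$\int_{\{0<G<1\}}\frac{\min\{G(y),1-G(y)\}^2}{g(y)}\,dy<\infty. \tag{14}$$
This condition holds for all $g\in\mathcal G$. It also holds for every compactly supported unimodal $g$, since then $G\le Cg$ to the left of the mode and $1-G\le Cg$ to the right.

**Theorem 5.** *Let $g$ be compactly supported.*

*(a) If $I(g)=\infty$ and all zeros of $g^{\rm ft}$ in $\mathbb C$ are real, then $\mathcal R(n,m)\to0$ for some $n=o(m^2)$.*

*(b) If $I(g)<\infty$, or if (14) holds and $g^{\rm ft}$ has a nonreal zero, then $m^2$ is critical.*

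*Proof.* By Theorem 4, we need only decide whether a Lévy score exists.

(a) Suppose that $w$ is a Lévy score. On $\mathbb R$ we have $|\Psi(t)|\le C(1+t^2)$. Since all zeros of $g^{\rm ft}$ are real, the quotient $\Psi=(wg)^{\rm ft}/g^{\rm ft}$ is entire. An entire quotient of functions of exponential type is of exponential type. So, by the Paley–Wiener–Schwartz theorem, $\Psi$ is the transform of a compactly supported distribution $\Lambda$, and $wg=\Lambda*g$.

Convex hulls of compact supports add under convolution [16, Theorem 4.3.3]. Since ${\rm supp}(wg)\subset{\rm supp}\,g$, the distribution $\Lambda$ is supported at $0$. Thus $\Psi$ is a polynomial of degree at most two with $\Psi(0)=0$. In other words,
$$wg=c_1g'+c_2g''$$
for real $c_1,c_2$, not both zero.

If $c_2=0$, then $I(g)=\|w\|_G^2/c_1^2<\infty$. If $c_2\ne0$, then $g$ and $g'$ are absolutely continuous. Multiplying by $\ln(g+\varepsilon)$ and integrating by parts gives
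$$|c_2|\int\frac{g'^2}{g+\varepsilon}\le\|w\|_G\Big(\int g\ln^2(g+\varepsilon)\Big)^{1/2}.$$
The right side stays bounded as $\varepsilon\to0$, because $g$ is bounded and compactly supported. So again $I(g)<\infty$, a contradiction.

(b) If $I(g)<\infty$, then $g'/g$ is a Lévy score, with $\Psi(t)=-it$.

Suppose instead that (14) holds and that $g^{\rm ft}(z_0)=0$ with $z_0\notin\mathbb R$. Let $\nu(x)={\rm Re}\,e^{-iz_0x}$ on the half-line, $x>0$ or $x<0$, on which this exponential decays. Let $\nu=0$ on the other half-line. We have $\int e^{-iz_0(y-z)}g(z)\,dz=0$ for all $y$. Up to sign, $(\nu*g)(y)$ is therefore the real part of this integral taken over either of the sets $\{z<y\}$ and $\{z>y\}$. It follows that $|\nu*g|\le C\min\{G,1-G\}$.

By (14), $w=(\nu*g)/g-\int\nu$ belongs to $L^2(G)$. It is a Lévy score, with $\Psi(t)=\int(e^{itx}-1)\nu(x)\,dx\not\equiv0$. ∎

**Remark 6.** Part (a) covers the uniform and triangular densities.

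The difficult laws $F$ are those concentrated on a scale much smaller than that of the noise. If $F$ has a density with $\|f\|_2\le L$, as on the classes used in [8], then $q(t)\ge c_L\min\{t^2,1\}$. Hence $\tau_*=O(m^{-1/2})$ for fixed $\eta$. The proof of Proposition 1 uses only the frequencies $t\le\tau_*$. By (11), the condition $n/m\to\infty$ therefore suffices on such classes, for every compactly supported $g$.

We now turn to exact critical sizes. If $|Z|\le1$ and $\zeta$ is a real zero of $g^{\rm ft}$ of multiplicity $k$, then $\mathbb EZ^je^{i\zeta Z}=0$ for $j<k$. Taylor's formula gives, for smooth $u$,
$$|\mathbb E\,u(x+Z)e^{i\zeta Z}|\le\sup_{|y-x|\le1}|u^{(k)}(y)|. \tag{15}$$

**Lemma 7.** *Let $g\in\mathcal G$ be even with $\kappa\le2$, and suppose that $g^{\rm ft}$ has only real zeros. Then all but finitely many of them are simple.*

*Let $\mu\ge2$ be an integer bounding their multiplicities, and let $\delta>0$ and $T\ge1$. Let $t\in(0,T]$ be at distance at least $\delta$ from the zeros, and let $K\ge1$ and $R\ge2$. Then there is a bounded function $\psi=\psi_{t,K,R}$, measurable in all its arguments, such that for all $x$*
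$$|\bar\psi(x)-(e^{itx}-1)|\le C\Big(\frac tR+\frac1{tR^3}\Big)\ell_t(x), \tag{16}$$
$$\mathbb E|\psi(x+Z)|^2\le Ct^2K^{\kappa-2}+C\{K^\kappa+(1+tR)^2R^{2\mu-4}\}\,\ell_t(x), \tag{17}$$
*and, for $|y|\le2$ and $1\le\beta\le K$,*
$$|\psi(y)|\le Ct\,K^{\kappa/2}\beta^{\kappa/2-1}e^{\beta(|y|-1)}. \tag{18}$$
*The constant $C$ depends only on $g,\mu,\delta,T$.*

*Proof. Step 1: the transform.* Since $p$ is smooth and even, on $(-1,1)$ we can write
$$g(y)=\sum_{j=0}^3c_j(1-y^2)^{\kappa-1+j}+r(y).$$
Here $c_0>0$, and $r$, extended by zero, belongs to $C^3(\mathbb R)$. Hence $r^{\rm ft}(z)=O(|z|^{-3}e^{|{\rm Im}\,z|})$. The transform of $(1-y^2)^{a-1}1_{(-1,1)}(y)$ is a positive multiple of $z^{1/2-a}J_{a-1/2}(z)$. Hankel's expansion of Bessel functions [17, §7.21] now gives, for some $A>0$,
$$g^{\rm ft}(z)=Az^{-\kappa}\{\cos(z-\pi\kappa/2)+O(e^{|{\rm Im}\,z|}/|z|)\},\qquad{\rm Re}\,z\ge0,\ |z|\ge1. \tag{19}$$

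The function $g^{\rm ft}$ is even. By Rouché's theorem and Cauchy's estimates, its large zeros $\zeta$ are simple, have spacing tending to $\pi$, and satisfy $|(g^{\rm ft})'(\zeta)|\ge c|\zeta|^{-\kappa}$. Since there are no nonreal zeros, (19) and compactness also give
$$|g^{\rm ft}(z)|\ge c\,|z|^{-\kappa}e^{|{\rm Im}\,z|}\qquad\text{for }|{\rm Im}\,z|\ge1. \tag{20}$$

*Step 2: the filter.* For $\beta>0$, put
$$\Phi(y)=\frac1{2\pi i}\Big(\int_{\mathbb R-i\beta}-\int_{\mathbb R+i\beta}\Big)\frac{t\,\exp\{izy-z(z-t)/K^2\}}{z(z-t)\,g^{\rm ft}(z)}\,dz .$$
Close the contour along the lines $|{\rm Re}\,z|=\pi(j+\kappa/2)$, $j\to\infty$, on which (19) bounds $|g^{\rm ft}|$ from below. The poles at $t$ and $0$ contribute $\psi^0_t(y)$. Therefore, for every $\beta$,
$$\Phi(y)=\psi_t^0(y)+t\sum_\zeta Q_\zeta(y)e^{i\zeta y},$$
where $Q_\zeta$ is a polynomial of degree less than the multiplicity of the zero $\zeta$.

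For the finitely many multiple zeros, the coefficients of $Q_\zeta$ are bounded by $C$. For a simple zero, $Q_\zeta$ is a constant with $|Q_\zeta|\le C|\zeta|^{\kappa-2}e^{-\zeta^2/(2K^2)}$. Summing over the simple zeros gives
$$\sum_{\zeta\text{ simple}}|Q_\zeta|\le CK^{\kappa/2}. \tag{21}$$
This is immediate for $\kappa=2$. For $\kappa<2$ it follows from the inequality $e^{-s^2/(2K^2)}\le C(K/s)^{\kappa/2}$, $s>0$. Define
$$\psi(y)=\psi_t^0(y)+t\sum_{\zeta\text{ simple}}Q_\zeta e^{i\zeta y}+t\,\chi(y/R)\sum_{\zeta\text{ multiple}}Q_\zeta(y)e^{i\zeta y}.$$

*Step 3: the bias.* The simple zeros create no bias. For a zero of multiplicity $k\ge2$, the $k$-th derivative of $Q_\zeta(y)\chi(y/R)$ is bounded by $C/R$ and vanishes on $[-R,R]$. By (15), the left side of (16) is at most $Ct/R$, and it is zero for $|x|\le R-1$. For $|x|>R-1$ we have $\ell_t(x)\ge\frac14\min\{t^2R^2,1\}$. This proves (16).

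*Step 4: the size.* We have $\psi=\Phi$ on $[-2,2]$. On the lines $z=s\pm i\beta$ with $1\le\beta\le K$, we have $|z-t|\ge|z|/(1+T)$ and $|e^{-z(z-t)/K^2}|\le Ce^{-|z|^2/(2K^2)}$. By (20),
$$|\Phi(y)|\le Ct\,e^{\beta(|y|-1)}\int_{\mathbb R}|s+i\beta|^{\kappa-2}e^{-|s+i\beta|^2/(2K^2)}\,ds .$$
As in (21), the integral is at most $CK^{\kappa/2}\beta^{\kappa/2-1}$. This proves (18).

For $|x|\le1$, apply (18) with $\beta=\min\{K,1/|x|\}$. Since $\mathbb Ee^{-2\beta(1-|Z|)}\le C\beta^{-\kappa}$, we get
$$\mathbb E|\psi(x+Z)|^2\le Ct^2K^\kappa\beta^{-2}\le Ct^2K^\kappa(K^{-2}+x^2).$$
Here $t^2x^2\le T^2\ell_t(x)$, so (17) follows.

For $|x|>1$ we have $t^2\le T^2\ell_t(x)$. By (6) and (21),
$$\mathbb E|\psi(x+Z)|^2\le CK^\kappa\ell_t(x)+Ct^2\min\{|x|,R\}^{2\mu-2}.$$
The last term is at most $CR^{2\mu-4}(1+tR)^2\ell_t(x)$. This completes the proof of (17). ∎

We can now prove the main theorem.

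**Theorem 8.** *Let $g\in\mathcal G$. If $g^{\rm ft}$ has a nonreal zero, which is always the case when $g$ is not even, then $m^2$ is critical. If all its zeros are real, then $\kappa=\kappa'$ and the critical sample size is*
$$N(m)=\begin{cases}m^{\max\{1+\kappa/2,\ 2-3/(\mu+1)\}},&\kappa<2,\\ m^2/\ln m,&\kappa=2,\\ m^2,&\kappa>2,\end{cases}$$
*where $\mu$ is the largest multiplicity of a zero.*

*Proof.* The case of a nonreal zero is covered by Theorem 5. If all zeros are real, Hadamard's theorem gives
$$g^{\rm ft}(z)=e^{iz\mathbb EZ}\prod_{\zeta>0}(1-z^2/\zeta^2),$$
with zeros repeated according to multiplicity. So $Z$ is symmetric about its mean. As the support is $[-1,1]$, $g$ is even and $\kappa=\kappa'$.

If $\kappa>2$, then $I(g)<\infty$ and Theorem 5 applies. From now on let $\kappa\le2$.

*Upper bound.* If $\mu=1$, replace it by $2$; this does not change $N(m)$. Put $t_1=m^{-3/(2\mu+2)}$, so that
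$$t_1\ge m^{-1/2},\qquad (mt_1)^2=m^{2-3/(\mu+1)}.$$
Fix $\eta\in(0,1)$, $\delta\in(0,1/2)$ and $R_0\ge2T$. Use the basic filter for $t<t_1$. Discard the frequencies within distance $\delta$ of a zero, which contributes at most $C_\eta\delta$ to $\Gamma$. At all other frequencies use Lemma 7 with
$$R=R(t)=R_0\min\{(t_1t)^{-1/6},\,1/t\}.$$
Then $R\ge2$ and $tR\le R_0$. By (16), we may take $b(t)=CR_0^{-1}\{t+(t_1/t)^{1/2}\}$. Hence
$$\int_{t_1}^Tb(t)\frac{dt}t\le\frac{C_{\eta,\delta}}{R_0}.$$
Below, $C'$ denotes constants that may depend on $g,\eta,\delta,R_0$. For $\mu\ge3$,
$$\int_{t_1}^TR^{\mu-2}\frac{dt}t\le C't_1^{-(\mu-2)/3}=C'\sqrt m\,t_1. \tag{22}$$
For $\mu=2$, the term containing $R$ in (17) is at most $C'K^\kappa\ell_t(x)$ and can be omitted.

Suppose that $\kappa<2$. Take $\psi_t=\psi_{t,K,R}$ with $K=t\sqrt m\ge1$. Then $t^2K^{\kappa-2}=K^\kappa/m$, so (17) allows $v(t)=C'(K^\kappa+R^{2\mu-4})/m$. Together with (11) and (22), this gives
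$$\Gamma\le C_\eta\delta+\frac{C_{\eta,\delta}}{R_0}+\frac{C'}{\sqrt n}\big(m^{1/2+\kappa/4}+mt_1\big).$$

Suppose that $\kappa=2$. Put $J=\lfloor\frac14\log_2m\rfloor$ and $K=2^J$, and take
$$\psi_t=\frac1J\sum_{j=1}^J\psi_{t,2^j,R}.$$
For $|x|\le1/K$, apply (18) with $\beta=2^j$ to the $j$-th term. We obtain
$$|\psi_t(x+Z)|\le\frac{Ct}J\sum_{j=1}^J2^je^{-2^j(1-|Z|)}\le\frac{Ct}J\min\Big\{K,\frac1{1-|Z|}\Big\}.$$
Since $g(y)\le C(1-|y|)$, it follows that $\mathbb E|\psi_t(x+Z)|^2\le Ct^2/J$. For $|x|>1/K$, use (17) and the inequality $t^2\le T^2K^2\ell_t(x)$. Thus (5) holds with
$$v(t)=C'\{t^2/J+(\sqrt m+R^{2\mu-4})/m\},$$
and therefore
$$\Gamma\le C_\eta\delta+\frac{C_{\eta,\delta}}{R_0}+\frac{C'}{\sqrt n}\Big(\frac m{\sqrt{\ln m}}+m^{3/4}\ln m+mt_1\Big).$$

In both cases the last term is at most $C'\sqrt{N(m)/n}$. Suppose that $n/N(m)\to\infty$. In (9), let $m\to\infty$, then $R_0\to\infty$, then $\delta\to0$, and finally $\eta\to0$. We conclude that $\mathcal R(n,m)\to0$.

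*Lower bound from the endpoints.* Put $\sigma=m^{-1/2}$. Let $F_0$ and $F_1$ be the normal laws with variance $\sigma^2$ and means $0$ and $1/m$. Their $m$-fold convolutions have variance $1$ and means $0$ and $1$. With $h=F_0*g$, we have $H^2(F_0*g,F_1*g)\le I(h)/(4m^2)$.

Let $\omega(y)$ equal $0$ for $1-|y|\le\sigma$, equal $1$ for $1-|y|\ge2\sigma$, and be linear in between. Write $g=g\omega^2+g(1-\omega^2)$. The functional $I$ is subadditive, and $I(\phi_1*\phi_2)\le I(\phi_1)\|\phi_2\|_1$ for nonnegative $\phi_1,\phi_2$. Hence
$$I(h)\le I(g\omega^2)+\sigma^{-2}\,\mathbb P(1-|Z|\le2\sigma)\le C\int_\sigma^1s^{\kappa-3}\,ds+C\sigma^{\kappa-2}.$$
So $H^2\le Cm^{-1-\kappa/2}$ if $\kappa<2$, and $H^2\le Cm^{-2}\ln m$ if $\kappa=2$.

*Lower bound from a multiple zero.* Let $\zeta>0$ be a zero of multiplicity $\mu\ge2$. For a constant $A$ to be chosen, put
$$R=m^{1/(2\mu+2)},\qquad\varepsilon=AR^3/m,\qquad\nu(x)=\cos(\zeta x)\,\chi(x/R)\,1_{\{x>0\}}.$$
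For $j=0,1$, let $F_j$ have the absolutely continuous part $\varepsilon(1_{[0,3R]}+j\nu)$, and put its remaining mass at $0$. Since $\varepsilon R\to0$, this atom has mass at least $1/2$ for large $m$.

Integration by parts gives $\int\nu=O(1)$ and $\int x\nu(x)\,dx=-\zeta^{-2}+O(1/R)$. So, for large $m$, the means of $F_0^{*m}$ and $F_1^{*m}$ differ by at least $AR^3/(2\zeta^2)$. Their variances are at most $18AR^6$. If $A$ is a large enough constant, Chebyshev's inequality gives $d(F_0^{*m},F_1^{*m})\ge1/2$.

The densities $h_j=F_j*g$ satisfy $h_1-h_0=\varepsilon(\nu*g-g\int\nu)$. This difference vanishes outside $[-1,2R+1]$, and we bound it on two intervals.

- On $(-1,1)$, we have $h_0\ge g/2$. Also $|\nu*g|\le\min\{G,1-G\}$, because $g^{\rm ft}(\zeta)=0$, as in the proof of Theorem 5(b).
- On $[1,2R+1]$, we have $h_0=\varepsilon$. Also $|\nu*g|\le CR^{-\mu}$, by (15) and the symmetry of $Z$.

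Using (14), we obtain
$$H^2(h_0,h_1)\le\int\frac{(h_1-h_0)^2}{h_0}\le C(\varepsilon^2+\varepsilon R^{1-2\mu})\le Cm^{-2+3/(\mu+1)}.$$
By (12), the two constructions show that $n/N(m)\to\infty$ is necessary. ∎

**Remark 9.** For $g\propto(1-y^2)^{\kappa-1}$, the transform is a multiple of $z^{1/2-\kappa}J_{\kappa-1/2}(z)$, whose zeros are real and simple [17, Ch. XV]. The values $\kappa=\frac12,1,\frac32,2$ give the first four rows of the table in Section 1.

The critical size is unstable under small changes of $g$. The uniform density has critical size $m^{3/2}$, whereas $(1+\varepsilon y)/2$ has critical size $m^2$ for every $0<\varepsilon<1$.

Every multiplicity $\mu$ occurs with $\kappa=1$. For large $a\notin\pi\mathbb Z$, the function $(1+a^{-2}\partial_y^2)^\mu\cos^{2\mu}(\pi y/2)$ is positive on $[-1,1]$. Its transform has zeros of multiplicity $\mu$ at $\pm a$, simple zeros at $\pm k\pi$ for $k>\mu$, and no others.

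All our lower bounds remain valid if $F$ is required to have a smooth density. To see this, convolve $F_0$ and $F_1$ with a centered normal law of variance $m^{-2}$.

Finally, we consider noise that is unbounded or unknown.

**Theorem 10.** *(a) Let $g$ be a known density, with arbitrary support, whose transform vanishes on no interval. If $n/m^2\to\infty$, then $\mathcal R(n,m)\to0$. If $g$ also has a Lévy score, then $m^2$ is critical.*

*(b) Let $g$ be an unknown density supported in $[-1,1]$, and suppose that $n'$ further independent copies of $Z$ are observed. The minimax risk over all pairs $(F,g)$ tends to zero as $m\to\infty$ if and only if $\min\{n,n'\}/m^2\to\infty$.*

*Proof.* Let $\mathcal K=\{G\}$ in case (a), and let $\mathcal K$ be the set of all laws on $[-1,1]$ in case (b). The set $\mathcal K$ is weakly compact, and the transform of each member is nonzero on a dense set. We claim that, for any laws $A_k,B_k$ and any $G_k\in\mathcal K$,
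$$\|(A_k-B_k)*G_k\|_\infty\to0\quad\Longrightarrow\quad d(A_k,B_k)\to0. \tag{23}$$

Suppose not. After passing to a subsequence, translating, and possibly exchanging $A_k$ and $B_k$, we have $A_k(0)>B_k(\varepsilon)+\varepsilon$ for some $\varepsilon>0$. By Helly's theorem we may assume that $A_k\to A$ and $B_k\to B$ almost everywhere, with $A$ and $B$ monotone. We may also assume that $G_k\to G_\infty\in\mathcal K$.

For $\xi\in C_c^\infty$, the function $u=(A-B)*\xi$ satisfies $u*G_\infty=0$. Its derivative is integrable, so taking transforms gives $u'=0$, and hence $u=0$. Thus $A=B$ almost everywhere. This contradicts the inequality $A\ge B+\varepsilon$, which holds almost everywhere on $(0,\varepsilon)$. So (23) holds.

Let $U$ be the empirical distribution function of $Y_1,\dots,Y_n$. Let $\tilde G=G$ in case (a), and let $\tilde G$ be the empirical distribution function of the noise sample in case (b). Let $\tilde F$ be the first $P\in\mathcal P_0$ that minimizes $\|P*\tilde G-U\|_\infty$ to within $1/n$. By telescoping and the triangle inequality,
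$$\|(\tilde F^{*m}-F^{*m})*G\|_\infty\le m\|(\tilde F-F)*G\|_\infty\le m\big(2\|U-F*G\|_\infty+2\|\tilde G-G\|_\infty+1/n\big).$$
DKW and (23) now give sufficiency in both cases. Necessity in (a) is Proposition 2.

For necessity in (b), take $g$ supported in $[-\frac12,\frac12]$ with $I(g)<\infty$. Theorem 5 shows that $n/m^2\to\infty$ is needed even when $g$ is known. Next, compare the pair $X\equiv0$, $Z\sim g$ with the pair $X\equiv1/m$, $Z\sim g(\cdot+1/m)$. They give the same law of $Y$, while the sums equal $0$ and $1$. The two noise densities satisfy $H^2\le I(g)/(4m^2)$. The two-point inequality, applied to the noise sample, shows that $n'/m^2\to\infty$ is needed. ∎

**Remark 11.** Part (a) shows that $m^2$ is critical for the normal, Cauchy and Laplace densities, which have finite Fisher information. It is also critical for the gamma densities, which have the bounded Lévy score $\{G(y)-G(y-1)\}/g(y)-1$. The usual distinction between ordinary smooth and supersmooth noise therefore has no effect on the critical size in these examples.

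## 4 CONCLUSIONS

We have studied how many noisy observations are needed to estimate the law of a sum of $m$ terms, consistently in the Lévy distance and with no assumption on the law of one term. For every known compactly supported noise density, the order $m^2$ is critical exactly when a Lévy score exists. Under condition (14), a smaller order suffices exactly when the Fisher information is infinite and the transform has only real zeros. In the class $\mathcal G$, the critical size is determined by whether the zeros are real, by their largest multiplicity, and by the endpoint exponent.

These results locate the threshold for consistency. They do not give the speed at which the risk decays above the threshold. Nor do they give the exact threshold for densities outside $\mathcal G$ that have no Lévy score. Both questions remain open, as does an efficient computation of the estimator.
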